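# How Much Accuracy Must Multi-Round Parallel *k*-Center Lose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to parallelize $k$-center is to cluster pieces of the input and merge the results up a tree of machines. When every machine runs Gonzalez's algorithm, the approximation guarantee worsens by two in each round. We ask whether some merging rule can stop this accumulation when the points are distributed at random.

We determine the best possible ratio up to a constant factor. If each machine forwards $k$ points, then on sufficiently deep binary trees the ratio is $\Theta(\log\log k)$, regardless of the depth and of the input size. For height $h$ and messages of $s\ge k$ points, it is
$$\Theta\left(1+\frac{\min\{h,\ \log\log k\}}{\log(2s/k)}\right).$$
The lower bound covers every algorithm that measures distances only between points held by the same machine. Random distribution does not rescue Gonzalez's rule: the loss of two per round remains tight, and on deep trees its ratio is $\Theta(k)$.

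**Keywords.** Clustering, $k$-center, parallel algorithms, random partitions, lower bounds.

## 1 Introduction

When a data set is spread over many machines, even the union of the local solutions may be too large for one of them. The solutions must then be merged in stages. Each stage replaces some centers by others nearby, so the center representing a point can drift steadily away from it. We study how much of this drift is unavoidable.

### 1.1 Clustering algorithms

**Definition ($k$-Center).** Given a set $V$ of $n>k$ points with a metric $d$, choose $C\subseteq V$ with $|C|\le k$ to minimize the radius $\max_{p\in V}d(p,C)$. The minimum is denoted $OPT$.

Gonzalez's algorithm [10], GON, starts from a *seed* and repeatedly selects the point farthest from those already selected. It stops when it has $k$ points or none remain. For every $S\subseteq V$, its output on $S$ is within $2\,OPT$ of every point of $S$ [17, Lemma 1].

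### 1.2 Parallel algorithms

McClintock and Wirth [17] proposed MRG, which runs GON on each machine, regroups the selected points, and repeats. After $r$ rounds it gives a $2r$-approximation. They asked how probable its bad cases are, and how well it performs beyond two rounds. We consider all algorithms that merge along a tree in this manner.

**Definition (tree algorithm).** The machines form a complete binary tree of height $h$, with $M=2^h$ leaves. Each point is assigned independently to a uniformly random leaf. An internal node holds the points sent by its children. A node can measure distances only between points it holds. It sends its parent at most $s$ of these points, with arbitrary side information. The root names at most $k$ points of $V$ as centers.

We place no limits on computation or shared randomness. Wider trees are included: a machine receiving $2^j$ messages of $c/2^j$ points each is simulated by $j$ binary levels with $s=c/2$. With $s=k$, running GON at every node is MRG with $h+1$ rounds.

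### 1.3 Our contribution

Logarithms are to base two. Put
$$\Lambda=1+\frac{\min\{h,\ \log\log k\}}{\log(2s/k)}.$$

**Theorem 1.** *Let $s\ge k\ge2$ and $h\ge1$.*

*(a) There is a deterministic polynomial-time tree algorithm that, on every instance, has ratio $O(\Lambda)$ with probability at least $1-1/k$ over the assignment.*

*(b) For every tree algorithm, there is an instance on which it has ratio $\Omega(\Lambda)$ with probability at least $1-1/k$.*

Thus the error must accumulate for about $\log\log k$ rounds, but need not accumulate further. A constant ratio at all depths is possible exactly when $s\ge k(\log k)^{\Omega(1)}$.

We prove (a) in Section 3 and (b) in Section 6. Section 4 shows that MRG can behave badly with probability arbitrarily close to one. Table 1 compares the results.

| Algorithm | Points per message | Ratio, worst case over all heights |
|---|---|---|
| MRG, random seeds | $k$ | $\Theta(k)$ |
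| RANK (Section 3) | $k$ | $\Theta(\log\log k)$, optimal |
| RANK | $k\log^{\varepsilon}k$ | $O(1/\varepsilon)$ for $0<\varepsilon\le1$ |

*Table 1: Approximation ratios under random assignment.*

## 2 Related work

### 2.1 Approximations

Malkomes et al. [16] analyzed the two-round case of MRG. For general metrics and an arbitrary number of rounds, the best earlier guarantee that we know for tree algorithms is that of [17], which is linear in the number of rounds. In doubling metrics, Ceccarello et al. [4] obtain ratio $2+\varepsilon$ in two rounds, using messages exponential in the dimension.

Other parallel algorithms send information back to the machines holding the data. This permits constant ratios [8], down to $2$ or $2+\varepsilon$ [2, 13, 15]. The fully scalable algorithms of Czumaj et al. [7] use Euclidean structure. Our lower bound does not apply to these settings.

The doubling algorithm of Charikar et al. [6] has ratio eight while storing $O(k)$ points, but inserts points sequentially. Agarwal et al. [1] studied the general question of merging summaries without accumulating error. Random partitions are known to help in distributed submodular maximization [3, 18].

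### 2.2 Techniques

Our algorithm combines thresholding [14], threshold doubling [6], and a base-$b$ form of union by rank [19]. We cap the ranks, and give top-rank points priority from left to right.

The parts of a random partition are dependent. We control this with an inequality of Carlen, Lieb and Loss [5]; related concentration bounds appear in [9]. Restricting distance queries to stored points follows the oracle model of Guha's streaming lower bounds [11]. Hierarchical merging of clusterings goes back at least to Guha et al. [12].

## 3 Parallel *k*-center with ranks

We describe an algorithm, RANK, that treats sparse and dense regions differently. In a sparse region, a representative moves only when its rank rises, and there are too few points for this to happen often. A dense region is likely to be represented near the left edge of the tree, where representatives hardly move.

### 3.1 Description

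Fix a failure probability $\delta\in(0,1/2]$. Let $b\ge2$ be the largest power of two with $\binom b2k\le s$, and put
$$H=\left\lfloor \frac{h}{\log b}\right\rfloor,\qquad R=1+\left\lceil\log_b\bigl(8\ln(k/\delta)\bigr)\right\rceil .$$
Maximality gives $2s/k<4b^2\le b^4$, so $\log b>\frac14\log(2s/k)$.

For $0\le t\le H$, *level $t$* consists of the nodes at height $t\log b$. A node at level $t\ge1$ has $b$ descendants at level $t-1$. These are its *sources* $v_1,\dots,v_b$, listed from left to right.

Each level node $v$ computes a summary $S_v$ of at most $(b-1)k$ points. Other nodes forward everything they receive. This is at most $b/2$ summaries, and hence at most $s$ points. Finally, the root runs GON on the union $S$ of the level-$H$ summaries.

If $H\le R$, each summary is computed by GON, giving ratio at most $2(H+2)$. From now on assume $H>R$.

A summary $S_v$ carries a threshold $\tau_v$, and each of its points has a rank in $\{0,\dots,R\}$. Points of rank $R$ are *seniors* and are kept in a list. The others are *juniors*. A leaf treats its input as a single source with threshold zero and all ranks zero. Choices are resolved by point identifiers, in the same way at every node.

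**Algorithm 1: Merge**

1. Pool the juniors of the sources, and concatenate their senior lists from left to right.
2. Let $\tau$ be the largest threshold of a source. Run Pass$(\tau)$.
3. While more than $(b-1)k$ points remain, increase $\tau$ and run Pass$(\tau)$. A positive $\tau$ is doubled. A zero $\tau$ becomes the largest $2^i$, $i\in\mathbb Z$, not exceeding the minimum distance between the remaining points.
4. Return the remaining points, their ranks, the senior list and $\tau$.

**Algorithm 2: Pass$(\tau)$**

1. While some junior $p$ has at least $b-1$ other juniors of its rank within distance $\tau$, replace $b-1$ of them by $p$ and raise the rank of $p$ by one. If $p$ becomes a senior, append it to the list.
2. Scan the senior list. If a senior is within $\tau$ of an earlier surviving senior, replace it by that senior.
3. Scan the juniors. If a junior is within $\tau$ of a remaining point of higher rank, replace it by that point.

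A replaced point is deleted. Following the replacements from any point leads to its current *representative*.

### 3.2 Approximation

Scaling the metric by a power of two does not affect the algorithm's choices. We may therefore assume $1/4<OPT\le1/2$.

**Lemma 2.** *Merge terminates, and every threshold is at most $1$. The seniors of $S_v$ are pairwise more than $\tau_v$ apart.*

*Proof.* After Pass$(\tau)$, the seniors are pairwise more than $\tau$ apart, and any two points within $\tau$ have equal rank. By line 1, a set of diameter at most $\tau$ then contains at most $b-1$ remaining points. Optimal clusters have diameter at most $1$, so at most $(b-1)k$ points survive Pass$(1)$.

When a zero threshold is increased, more than $k$ points are present. Two of them share an optimal cluster, so the new threshold is at most $1$. ∎

We first deal with sparse regions.

**Lemma 3.** *If fewer than $b^R$ points of $V$ lie within distance $2R$ of a point $o\in V$, then $d(o,S)\le R$.*

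*Proof.* Initially, let each point be its own *witness*. When a point is promoted, give it the witnesses of the $b-1$ points it replaces. Distinct surviving points have disjoint witness sets. By induction, a point of rank $i$ has $b^i$ witnesses, all within distance $i$ of it.

Each replacement of a junior moves the representative by at most $1$ and raises its rank. If $o$ ever had a senior representative, the first such would be within $R$ of $o$. Its $b^R$ witnesses would then be within $2R$ of $o$, a contradiction. Hence the representative remains a junior, and moves fewer than $R$ times. ∎

To track seniors as well, give each $y\in S_v$ the nonnegative *credit*
$$c_v(y)=2(1-\tau_v)+\begin{cases}R+1-\operatorname{rank}(y)&\text{if $y$ is a junior,}\\0&\text{if $y$ is a senior.}\end{cases}$$

**Lemma 4.** *Let $v_j$ be a source of $u$, let $y\in S_{v_j}$, and let $y'$ be the representative of $y$ in $S_u$. Then*
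$$d(y,y')+c_u(y')\le c_{v_j}(y)+1 .$$
*The term $+1$ can be omitted unless $y$ is a senior within distance $1$ of a senior of $S_{v_i}$ for some $i<j$.*

*Proof.* Follow the replacements from $y$ to $y'$. Replacements of juniors have total length at most the increase in rank, which the rank part of the credit pays for.

Each pass contributes at most one replacement of a senior, since the replacing point survives that pass. The passes with threshold above $\tau_{v_j}$ use distinct powers of two in $(\tau_{v_j},\tau_u]$. These sum to at most $2(\tau_u-\tau_{v_j})$, which the threshold part of the credit pays for.

At most one replacement is left: that of a senior in the first pass, when this pass has threshold $\tau_{v_j}$. Its length is at most $1$. If $y$ was a junior, this too is paid for, because the rank part then drops by one more than the rank rises.

If $y$ was a senior, the replaced point is $y$ itself, and its replacement precedes it in the list. By Lemma 2 the replacement is not a senior of $S_{v_j}$. Newly promoted seniors come after $y$. So the replacement is a senior from an earlier source. ∎

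### 3.3 Multi-round analysis

We need two substitutes for independence between subtrees.

**Lemma 5.** *Place the elements of $V$ independently and uniformly into parts $V_1,\dots,V_m$, where $m\ge2$. Let $f,g:2^V\to[0,1]$, and put $\alpha=\mathbf E f(V_1)$ and $\beta=\mathbf E g(V_1)$. Then*

*(a) $\mathbf E[f(V_1)g(V_2)]\le\alpha\beta+\sqrt{\alpha\beta}/(m-1)$;*

*(b) $\mathbf E\prod_{j=1}^{\ell}f(V_j)\le\alpha^{\ell/2}$ for every $\ell\le m$.*

*Proof.* (a) Normalize the indicator of $p\in V_j$ to have mean zero and variance one. For $Z\subseteq V$, let $\chi_Z(V_j)$ be the product of these variables over $p\in Z$. The $\chi_Z$ form an orthonormal basis. Moreover, $\mathbf E[\chi_Z(V_1)\chi_{Z'}(V_2)]$ equals $(-1/(m-1))^{|Z|}$ if $Z=Z'$, and is zero otherwise.

Expanding $f$ and $g$ and applying Cauchy–Schwarz bounds their covariance by $\sqrt{\operatorname{Var}f\operatorname{Var}g}/(m-1)$. The variances are at most $\alpha$ and $\beta$.

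(b) Carlen, Lieb and Loss [5, Theorem 1.1 and (1.4)] prove the following. For a uniformly random permutation $\pi$ of $\{1,\dots,m\}$ and nonnegative functions $\varphi_j$,
$$\mathbf E\prod_{j=1}^m \varphi_j(\pi(j))\le\prod_{j=1}^m\bigl(\mathbf E\,\varphi_j(\pi(j))^2\bigr)^{1/2}.$$
We claim that all nonnegative functions $f_1,\dots,f_m$ on $2^V$ satisfy
$$\mathbf E\prod_j f_j(V_j)\le\prod_j\bigl(\mathbf E f_j(V_j)^2\bigr)^{1/2}.$$
For $|V|=1$, place the element in part $\pi^{-1}(1)$ and apply their inequality. In general, condition on the positions of all elements but one, say $p$. The one-element case replaces each $f_j$ by its root mean square over the position of $p$. This is a function of $V_j\setminus\{p\}$ with the same second moment, so induction proves the claim.

Now take $f_j=f$ for $j\le\ell$ and $f_j=1$ otherwise, and use $f^2\le f$. ∎

The next lemma handles dense regions.

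**Lemma 6.** *Fix $A\subseteq V$ with $|A|=b^R$. With probability at least $1-\delta/k$, some point of $S$ is within $2R+9$ of $A$.*

*Proof.* For each level node $v$, define
$$X_v=\min_{y\in S_v}\bigl(d(y,A)+c_v(y)\bigr),$$
with $X_v=\infty$ if $S_v$ is empty. Put $\rho=R+3$. By Lemma 4, a leaf $v$ receiving a point of $A$ has $X_v\le\rho$. For a node $u$ with sources $v_1,\dots,v_b$, the same lemma gives:

1. $X_u\le X_{v_1}$.
2. $X_u\le X_{v_j}+1$ for every $j$.
3. If $X_{v_j}\le x$, and $X_{v_i}>x+3$ for all $i<j$, then $X_u\le x$.

For the third property, let $y$ attain $X_{v_j}$. Seniors have credit at most $2$, so a senior of $S_{v_i}$ within distance $1$ of $y$ would force $X_{v_i}\le x+3$.

Level $t$ has $m_t=M/b^t$ nodes, whose subtrees partition $V$ as in Lemma 5. Given this partition, the variables $X_v$ at level $t$ are independent, and each has a distribution determined by its own part in the same way. So Lemma 5 applies to their conditional probabilities. Write $F_t(x)=\mathbf P[X_v\le x]$ for $v$ at level $t$.

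*Growth in one level.* Suppose that $t<H$ and $F_t(x)\ge2/m_t$. Then
$$\frac1{m_t-1}\le F_t(x)\le\sqrt{F_t(x)F_t(x+3)}.$$
By Lemma 5(a), distinct sources satisfy
$$\mathbf P[X_{v_j}\le x,\ X_{v_i}\le x+3]\le2F_t(x)F_t(x+3).$$
The hypotheses of property 3, for $j=1,\dots,b$, are disjoint events. Summing their probabilities gives
$$F_{t+1}(x)\ge bF_t(x)-2\tbinom b2F_t(x)F_t(x+3)\ge bF_t(x)\bigl(1-bF_t(x+3)\bigr).\tag{1}$$

*Growth over many levels.* Let $T=H-R$. We claim that
$$F_t(\rho+6)\ge\frac1{4b}\quad\text{for some }t\le T.\tag{2}$$
Since $8\le b^R\le M\le b^{H+1}/2$, we have
$$F_0(\rho)\ge1-e^{-b^R/M}\ge\frac{b^R}{2M}\ge\max\left\{\frac4M,\ b^{-T-1}\right\}.\tag{3}$$

Suppose (2) fails. We show by induction that $F_t(\rho)\ge b^tF_0(\rho)/2$ for all $t\le T$. Assume this for all $i<t$. By (3),
$$F_i(\rho+3)\ge F_i(\rho)\ge2/m_i,$$
so (1) holds at these levels for both $x=\rho$ and $x=\rho+3$.

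Taking $x=\rho+3$, and using the failure of (2), gives $F_{i+1}(\rho+3)\ge\frac32F_i(\rho+3)$. Hence
$$\sum_{i<t}F_i(\rho+3)\le2F_t(\rho+3)<\frac1{2b}.$$
Taking $x=\rho$ now gives
$$F_t(\rho)\ge b^tF_0(\rho)\prod_{i<t}\bigl(1-bF_i(\rho+3)\bigr)\ge\frac{b^tF_0(\rho)}2,$$
which completes the induction. At $t=T$, inequality (3) yields $F_T(\rho)\ge1/(2b)$. This contradicts the failure of (2).

*Reaching the top.* Fix $t$ as in (2). The leftmost node $w$ of level $t+R$ has $b^R$ descendants at level $t$. By Lemma 5(b), the probability that all of them have $X_v>\rho+6$ is at most
$$\left(1-\frac1{4b}\right)^{b^R/2}\le e^{-b^{R-1}/8}\le\frac\delta k .$$
Otherwise, property 2 gives $X_w\le\rho+6+R=2R+9$. Property 1 carries this bound to the leftmost node of level $H$. Credits are nonnegative, so the lemma follows. ∎

**Theorem 7.** *With probability at least $1-\delta$, RANK has ratio at most $16\min\{H,R\}+39$.*

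*Proof.* The case $H\le R$ was settled above. Otherwise, consider an optimal center $o$. If fewer than $b^R$ points lie within $2R$ of $o$, apply Lemma 3. If not, apply Lemma 6 to a fixed set of $b^R$ such points. By a union bound, with probability at least $1-\delta$ every optimal center satisfies
$$d(o,S)\le4R+9<(16R+36)\,OPT .$$
Passing from the optimal centers to all of $V$ adds $OPT$. The final run of GON adds $2\,OPT$. ∎

Taking $\delta=1/k$ gives the ratio in Theorem 1(a). The running time is bounded in Section 5.

## 4 Revisiting the greedy approach

We now run MRG on the binary tree. Points are assigned at random, and each node chooses its seed uniformly from the points it holds. Ties may be broken arbitrarily.

### 4.1 A fixed number of rounds

**Theorem 8.** *Let $h\ge1$ and $\varepsilon,\delta\in(0,1)$. For some $k\le2^{O(h^2)}/\delta$, there is an instance on which MRG has ratio at least $(2-\varepsilon)(h+1)$ with probability at least $1-\delta$.*

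*Proof.* Put $r=h+1$, $G=\lceil8/\delta\rceil M^{r+1}$ and $k=2G(r+1)$. The instance has the following components.

- There are $G$ chains. Each consists of points $p_0,\dots,p_r$, where $p_i$ has index $i$ and $d(p_i,p_j)=(2-\varepsilon)|i-j|$.
- There is one star, with a hub of index $0$ and many tips of index $1$. Tips are at distance $1$ from the hub and $2$ from each other.

Points of indices $i$ and $j$ in different components are at distance $2r+i+j$. This is a metric, since a distance within a component is at least the difference of the indices and less than $2r$. Choosing the hub and all chain points shows that $OPT\le1$.

GON selects a point from every component present before selecting a second from any. Outside the seed's component, this first point has the largest index available.

Use enough tips that, with probability at least $1-\delta/2$, every leaf receives at least $k$ tips and the hub is not the seed of its leaf. Then, by induction up the tree, every node holds at least $k$ tips and selects points pairwise at least $2$ apart. Indeed, its first star point is a tip, and at every later step an unselected tip is available at distance at least $2$. In particular, the hub is never selected. There are only $k/2$ chain points, so each node sends at least $k/2$ tips, which continues the induction.

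Call a chain *aligned* if, for each $i\ge1$, the leaves of $p_0$ and $p_i$ have their lowest common ancestor at height $i-1$. Chains are aligned independently, each with probability at least $M^{-r}$. By Chebyshev's inequality, at least $4M$ are aligned with probability at least $1-\delta/2$. There are fewer than $2M$ seeds, so some aligned chain contains none.

In that chain, $p_i$ survives until it meets $p_{i-1}$ at height $i-1$. There $p_i$ is selected and $p_{i-1}$ is discarded. The root retains only $p_r$ from the chain, so $p_0$ is at distance $(2-\varepsilon)r$ from the solution. ∎

### 4.2 A fixed number of centers

Join two points of $V$ if they are within $2\,OPT$. MRG retains a point from every connected component of this graph, and a shortest path visits each optimal cluster at most twice. So its ratio never exceeds $4k$. On deep trees this has the right order.

**Theorem 9.** *For every $k\ge12$ and $\delta>0$, there are a height $h$ and an instance on which MRG has ratio at least $(k-1)/2$ with probability at least $1-\delta$.*

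*Proof.* Take classes $C_0,\dots,C_{k-1}$. For distinct $p\in C_i$ and $q\in C_j$, put
$$d(p,q)=\max\left\{|i-j|,\ 1+\frac{i+j}{2k}\right\}.$$
The second term lies in $[1,2)$, so $d$ is a metric and $OPT<2$. Write $U_t=\bigcup_{i\ge t}C_i$. For $1\le t<k$, a node whose input lies in $U_{t-1}$ has three properties.

1. If it holds $j$ points of $U_t$, it sends at least $\min\{j,k-1\}$ of them. Once one point of $C_{t-1}$ is selected, every remaining point of $U_t$ is preferred to a second.
2. If it holds at least $k$ points of $U_t$ and its seed is in $C_t$, it sends only points of $U_t$. Points of $C_{t-1}$ are closer to the seed than any two points of $U_t$ are to each other.
3. If it holds exactly one point of $U_{t+1}$, it sends that point. The point is either the seed or the unique point farthest from it.

Let $a$ be a sufficiently large integer, and put $a_t=7^{k-1-t}a$ and $h=a_0$. Choose $|U_t|=2^{3a_t}$ for $1\le t<k$, and let $C_0$ have any positive size. We measure depth from the root. For each $1\le t<k$, each of the following fails with probability at most $2^{-a_t}$:

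- No subtree rooted at depth $a_{t-1}=7a_t$ receives two points of $U_t$. This follows from a union bound over pairs.
- Every subtree rooted at depth $2a_t$ receives at least $k$ points of $U_t$. This follows from the Chernoff bound, as the mean is $2^{a_t}$.

Fix an assignment with all these properties. Let $I_t$ be the event that the nodes at depth $a_t$ send only points of $U_t$, and together send all of $U_{t+1}$. Property 1 gives $I_0$.

Assume $I_{t-1}$. By property 3, all of $U_{t+1}$ survives through depth $a_t$. By property 1, every node of depth at most $2a_t$ sends at least $k-1$ points of $U_t$, and so at most one of $C_{t-1}$.

A node with depth in $[a_t,2a_t)$ therefore holds $2k$ points, at most three of them outside $C_t$. By property 2, it sends a point of $C_{t-1}$ with conditional probability at most $3/(2k)\le1/8$. At most $2^{2a_t}$ such points are sent from depth $2a_t$. Thus $I_t$ fails with probability at most $2^{2a_t}8^{-a_t}=2^{-a_t}$.

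Altogether, $I_{k-1}$ holds with probability at least $1-3k2^{-a}\ge1-\delta$. All the final centers then lie in $C_{k-1}$, at distance $k-1$ from $C_0$. ∎

## 5 Runtime analysis

An internal node of RANK holds at most $2s$ points. A pass on $N$ points takes $O(N^2)$ time. For line 1, we maintain each junior's number of equal-rank neighbors, at cost $O(N)$ per deletion or promotion. Lines 2 and 3 are single scans. A node makes $O(1+\log\Delta)$ passes, where $\Delta$ is the ratio of the largest to the smallest distance.

Only the level nodes and the root need to be actual machines. RANK therefore takes at most $H+2\le2+4h/\log(2s/k)$ MapReduce rounds. This is within a constant factor of MRG with machine capacity $2s$. The side information in a summary is one threshold and one rank per point.

## 6 Approximation ratio of arbitrary tree algorithms

We now prove Theorem 1(b). The instance consists of many small groups, most of which have diameter one. An algorithm can forward only a few points of a typical group. The distances it measures are then also consistent with that group being long and thin. With enough groups, one of them really is.

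*Proof of Theorem 1(b).* Let $B$ be the least power of two with $B\ge36s/k$, so that $\log B\le7\log(2s/k)$. Put
$$D=\left\lfloor\frac{\min\{h,\frac14\log\log k\}}{\log B}\right\rfloor,\qquad N=B^D,\qquad G=\lfloor k/2\rfloor .$$
Then $\Lambda=O(D+1)$. Since every ratio is at least one, we may assume that $D\ge1$ and that $k$ exceeds an absolute constant. We prove a lower bound of $D/2$.

*The instance.* Take $G$ groups of $N^2$ points. Each point has a hidden label $\lambda(p)\in\{0,\dots,D\}$. Distinct points of one group are at distance $\max\{1,|\lambda(p)-\lambda(q)|\}$, and points of different groups are at distance $D$. This is a metric for every labeling.

Label the groups independently. With probability $1/(8D)$, a group receives a uniformly random labeling. Otherwise all its labels are zero. Since $N^2\le\sqrt{\log k}$ and $D\le\log\log k$, every labeling of a group has probability at least
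$$\theta=\frac{(D+1)^{-N^2}}{8D}\ge k^{-1/2}.$$

Except with probability $e^{-G/(24D)}$, at most $G/(4D)$ groups receive random labelings. In that case, one center for each label present in each group requires at most $G+G/4\le k$ centers, so $OPT\le1$.

Call the $N$ subtrees rooted at depth $D\log B$ *blocks*. A group misses some block with probability at most $Ne^{-N}\le1/8$. Except with probability $e^{-G/24}$, at most $G/4$ groups do so.

The *transcript* records the assignment, the algorithm's random bits, the points held by each node, and all distances between points held together. It determines the output. Call a group *quiet* if it meets every block and all recorded distances within it equal $1$. Outside the two exceptional events, at least $G/2$ groups are quiet.

Fix any transcript with $G'\ge G/2\ge k/6$ quiet groups.

*Many quiet groups have a bad labeling.* The nodes at depths $0,\log B,\dots,D\log B$ form a $B$-ary tree whose leaves are the roots of the blocks. For a node $u$ of this tree, let $Z_u$ be the set of points it sends. At the root, let $Z_u$ be the set of named centers.

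If $v$ is a child of $u$ in this tree, call the edge $vu$ *cut* for a group when $Z_u$ contains no point of that group assigned below $v$. Since $|Z_u|\le s$, at most $s$ pairs of a child of $u$ and a group are uncut.

Choose a quiet group and a block independently and uniformly. Let $v_0,\dots,v_D$ be the path from the block to the root. Each of its edges is uncut with probability at most $s/(BG')\le1/6$. By Markov's inequality, more than $D/2$ edges are uncut with probability at most $1/3$. Hence, with probability at least $1/2$, the path has at least $D/2$ cut edges, including the last. At least $G/4$ quiet groups therefore have such a path.

Fix one such group and its path. For a point $p$ of the group, let $i(p)$ be the least $i$ such that $p$ was assigned below $v_i$. Define $\lambda^*(p)$ to be the number of cut edges among the first $i(p)$ edges of the path.

This labeling agrees with the transcript. Suppose $p$ and $q$ are held together. If $i(p)=i(q)$, their labels are equal. If $i(p)<i(q)$, the node holding them is a proper ancestor of $v_{i(q)-1}$. So $p$ was sent by every $v_j$ with $i(p)\le j<i(q)$, and the edges numbered $i(p)+1,\dots,i(q)-1$ are uncut. In either case the labels differ by at most one, and the distance is $1$, as recorded.

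Under $\lambda^*$, the output is bad. The group has a point in block $v_0$, whose label is zero. Since the last edge is cut, every named center $p$ in the group has $i(p)=D$, and hence label at least $D/2$. Centers in other groups are at distance $D$. So the radius is at least $D/2$.

*Some group takes its bad labeling.* Given the assignment and the random bits, a labeling of $V$ produces our transcript exactly when it agrees with all recorded distances. This follows by induction from the leaves to the root. Distances between groups are fixed, so this condition constrains each group separately.

Conditioned on the transcript, the labelings of the groups are therefore still independent. Each consistent labeling of a group has conditional probability at least $\theta$. The probability that none of our $G/4$ groups takes its labeling $\lambda^*$ is at most $e^{-\theta G/4}$.

Thus the ratio is at least $D/2$, except with probability at most
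$$e^{-G/(24D)}+e^{-G/24}+e^{-\theta G/4}\le1/k .$$
By averaging over the labels, the same bound holds for some fixed instance. ∎

## 7 Conclusion

With randomly distributed input, merging $k$-center summaries over many rounds costs a factor of $\Theta(\log\log k)$. Enlarging the messages by any fixed positive power of $\log k$ reduces this to a constant. The merging rule matters: under the same conditions, repeated use of Gonzalez's algorithm can cost $\Theta(k)$.

These results are asymptotic. We have not optimized the constants or run experiments, and the instances of Section 4 are very large. They do not conflict with the good practical performance of MRG reported in [17].

### Future work

Our lower bound uses general metrics, and the optimal ratio in Euclidean space may be smaller. It also assumes that points follow a fixed tree after the first assignment; reshuffling them in every round gives a different model. Finally, Lemma 6 relies on the subtrees at each level being identically distributed. Does $O(\log\log k)$ hold for merge trees of every shape?
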